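\documentclass{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dom}{\mathcal{D}(\mathcal{A})}

\title{\LARGE\bf Two Strings Joined by a Point Mass: A One-Multiplier Proof of Exponential Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two strings joined by a point mass and clamped at one end. Velocity feedback with gain $d_1$ acts at the other end, while slope-velocity and velocity feedback with gains $b_0$ and $b_1$ act at the mass. Brown and \"Ozer established exponential decay of the energy when all three gains are positive, and sketched a perturbation argument for $b_1=0$. We give one short proof for all $b_0,d_1>0$ and $b_1\ge0$, with arbitrary positive lengths, mass, and piecewise constant material parameters. It uses the classical multiplier $xw_x$, scaled by a large constant on the string next to the damped end. The result is a strict Lyapunov functional and the bound $E(t)\le 3e^{-2t/(3N)}E(0)$ with an explicit constant $N$. No time-weighted functional, resolvent estimate, or compactness argument enters the decay proof.
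\end{abstract}

\begin{IEEEkeywords}
Coupled strings, interior point mass, higher-order feedback, strict Lyapunov functional, explicit decay rate
\end{IEEEkeywords}

\section{Introduction}

A cable carrying a concentrated load is a basic example of a hybrid PDE--ODE system. The load reflects high-frequency waves almost completely, so a damper on one side of it has little effect on fast vibrations on the other side. Brown and \"Ozer \cite{BO} overcome this by adding a higher-order feedback at the load. The purpose of this paper is to give a simpler proof of their stability theorem.

Let $0=l_0<l_1<l_2$. For $j=1,2$, the $j$th string occupies $(l_{j-1},l_j)$ and has constant density $\rho_j>0$ and stiffness $\alpha_j>0$. A mass $m>0$ sits at $x=l_1$. We describe both strings by one displacement $w(x,t)$, continuous on $[0,l_2]$, and write $\rho,\alpha$ for the piecewise constant coefficients. The position of the mass and the jump of the stress across it are
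\[
z:=w(l_1),\qquad J:=\alpha_1w_x(l_1^-)-\alpha_2w_x(l_1^+).
\]
Here and below the time variable is suppressed. The controlled system is
\begin{equation}\label{sys}
\left\{\begin{aligned}
&\rho w_{tt}-\alpha w_{xx}=0,\qquad x\in(0,l_1)\cup(l_1,l_2),\\
&w(0)=0,\qquad mz_{tt}+J=g_1,\qquad \alpha_2w_x(l_2)=g_2,
\end{aligned}\right.
\end{equation}
with the feedback laws
\begin{equation}\label{feedback}
g_1:=-b_0J_t-b_1z_t,\qquad g_2:=-d_1w_t(l_2).
\end{equation}
Throughout the paper we assume
\begin{equation}\label{gains}
b_0>0,\qquad b_1\ge0,\qquad d_1>0.
\end{equation}
The condition at $l_2$ is normalized as in the generator of \cite{BO}. Writing it as $w_x(l_2)=g_2$ only replaces $d_1$ by $\alpha_2d_1$.

As in \cite{MRC,BO}, the equation of the mass is understood as a first-order equation for an auxiliary variable $\eta$:
\begin{equation}\label{eta}
\eta:=b_0J+mz_t,\qquad \eta_t=-J-b_1z_t.
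\end{equation}

\subsection{Earlier Work on the Model and Its Stability}

Hansen and Zuazua \cite{HZ} showed that boundary damping alone does not make the energy of a string with an interior mass decay uniformly. Littman and Taylor \cite{LT} described the resulting decay on each side of the mass, and networks with point masses are treated in \cite{ASV}. For a cable with a tip mass, Morg\"ul, Rao and Conrad \cite{MRC} obtained uniform decay by feeding back the angular velocity. Frequency-domain methods apply to chains of strings without masses \cite{AM} and to general port-Hamiltonian interconnections \cite{Augner}.

The closest work is \cite{BO}. For $b_1>0$, its Theorem~7 is proved with four auxiliary functionals and three auxiliary parameters. A time-weighted combination of these functionals is shown to be nonincreasing beyond four threshold times. This gives decay of order $1/t$, which the semigroup property upgrades to exponential decay. The admissible parameter range is empty when $b_1=0$. That case is Theorem~8 of \cite{BO}, for which a compact perturbation argument is sketched. An operator-theoretic study of further damping configurations is announced in \cite{BO}; see also the joint work of Akil, Issa, \"Ozer and Pignotti presented in \cite{Issa}. We have not seen that study in full, and we use nothing from it.

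\subsection{Motivation and Main Result}

We prove both theorems of \cite{BO} at once. Under \eqref{gains} alone, Theorem~\ref{main} gives
\[
E(t)\le 3e^{-2t/(3N)}E(0),\qquad t\ge0,
\]
for every finite-energy solution, where $E$ is the energy used in \cite{BO} and $N$ is given by \eqref{N}.

The idea is as follows. Every interface term is a quadratic form in three numbers: the velocity $z_t$, the stress $\alpha_2w_x(l_1^+)$, and the jump $J$. The energy density just to the right of the mass controls the first two, and the dissipation controls the third. A multiplier that jumps upward at $l_1$ produces this energy density with a negative coefficient, as large as we please. It therefore absorbs all interface terms, including the energy of $\eta$. In particular, $z_t$ does not have to be damped directly, which is why $b_1=0$ needs no separate treatment.

The tools are classical. Adding a multiplier term to the energy is a standard way to build a Lyapunov functional \cite{KZ,Komornik}; see \cite{CNR,Coron} for recent constructions. Absorbing coefficient jumps by a growth factor is familiar from the theory of coefficients of bounded variation \cite{CZ,Schmid}. The energy and its dissipation law come from \cite{BO}, and are reproved below. That paper also weights the two strings differently, in the functionals $\int\rho w_tw_x\,dx$, but it discards the negative $z_t^2$ term supplied by the second string. What is added here is to put the unequal weights on $xw_x$ and to keep that term.

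Section~\ref{well} sets up the semigroup. Section~\ref{expstab} contains the whole stability proof, and Section~\ref{numerics} evaluates the bound on an example.

\section{Well-Posedness}\label{well}

Set $\mu:=m+b_0b_1$. The energy density and the energy are
\begin{equation}\label{energy}
e:=\tfrac12\big(\rho w_t^2+\alpha w_x^2\big),\qquad
E:=\int_0^{l_2}e\,dx+\frac{\eta^2}{2\mu}.
\end{equation}
We take all functions real; complex data are handled by separating real and imaginary parts. The clamping and continuity conditions are built into the space $V:=\{f\in H^1(0,l_2):f(0)=0\}$. On $\cH:=V\times L^2(0,l_2)\times\mathbb R$ we use the Hilbert norm
\[
\|(w,v,\eta)\|^2:=\int_0^{l_2}\big(\alpha w_x^2+\rho v^2\big)\,dx+\frac{\eta^2}{\mu}.
\]
For $U=(w,w_t,\eta)$ we have $E=\frac12\|U\|^2$, and \eqref{sys}--\eqref{eta} reads $U_t=\cA U$, where
\[
\cA(w,v,\eta):=\Big(v,\ \frac{\alpha}{\rho}w_{xx},\ -J-b_1v(l_1)\Big).
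\]
The derivative $w_{xx}$ is taken on each string separately. The domain $\dom$ consists of those $(w,v,\eta)\in\cH$ for which $v\in V$, $w$ is $H^2$ on each string, and
\[
\alpha_2w_x(l_2)=-d_1v(l_2),\qquad \eta=b_0J+mv(l_1).
\]

\begin{lemma}\label{diss}
For $U=(w,v,\eta)\in\dom$ we have $\langle\cA U,U\rangle=-D$, where
\begin{equation}\label{D}
D:=\frac{b_0}{\mu}J^2+\frac{mb_1}{\mu}v(l_1)^2+d_1v(l_2)^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $y:=v(l_1)$. The integral part of $\langle\cA U,U\rangle$ is
\[
\sum_{j=1}^2\int_{l_{j-1}}^{l_j}(\alpha_jw_xv)_x\,dx=Jy-d_1v(l_2)^2.
\]
The remaining part is
\[
-\frac{(b_0J+my)(J+b_1y)}{\mu}=-Jy-\frac{b_0J^2+mb_1y^2}{\mu}.
\]
Adding the two gives the claim.
\end{proof}

We use the Lumer--Phillips theorem in the following form \cite[Sec.~1.4]{Pazy}. If an operator $\cA$ on a Hilbert space is dissipative and $\lambda-\cA$ is onto for some $\lambda>0$, then $\cA$ is densely defined and generates a $C_0$-semigroup of contractions.

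\begin{theorem}\label{wp}
Under \eqref{gains}, $\cA$ is densely defined and generates a contraction semigroup on $\cH$. If $U_0\in\dom$, then $U(t)=e^{t\cA}U_0$ stays in $\dom$, belongs to $C^1([0,\infty);\cH)$, and satisfies $U_t=\cA U$ and $E'=-D$.
\end{theorem}

\begin{proof}
Lemma~\ref{diss} shows that $\cA$ is dissipative. Given $(f,g,h)\in\cH$, the equation $\cA U=(f,g,h)$ has exactly one solution in $\dom$, namely
\begin{gather*}
v=f,\qquad J=-h-b_1f(l_1),\qquad \eta=b_0J+mf(l_1),\\
\alpha w_x(x)=J\chi_{(0,l_1)}(x)-d_1f(l_2)-\int_x^{l_2}\rho g\,d\xi,
\end{gather*}
with $w(0)=0$. Point evaluation is continuous on $V$, so $\cA^{-1}$ is bounded. Hence $\lambda-\cA=-(I-\lambda\cA^{-1})\cA$ is onto for small $\lambda>0$, and the Lumer--Phillips theorem applies. The regularity for $U_0\in\dom$ holds for every $C_0$-semigroup, and $E'=\langle\cA U,U\rangle=-D$.
\end{proof}

We call these solutions \emph{strong}.

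\section{Exponential Stability}\label{expstab}

Let $C:=\max_j\sqrt{\rho_j/\alpha_j}$, and fix the two constants
\begin{align}
k&:=\max\Big\{1,\ \frac{2\alpha_2}{\alpha_1},\ \frac{\rho_1l_1+2m}{\rho_2l_1}\Big\},\label{k}\\
N&:=\max\Big\{2kl_2C,\ b_0+\frac{\mu l_1}{\alpha_1b_0},\
\frac{kl_2}{2}\Big(\frac{\rho_2}{d_1}+\frac{d_1}{\alpha_2}\Big)\Big\}.\label{N}
\end{align}
Our Lyapunov functional is $L:=NE+G$, where
\[
G:=\int_0^{l_1}x\rho_1w_tw_x\,dx+k\int_{l_1}^{l_2}x\rho_2w_tw_x\,dx.
\]

\begin{lemma}\label{equiv}
We have $\frac12NE\le L\le\frac32NE$.
\end{lemma}

\begin{proof}
Since $\rho|w_tw_x|\le Ce$, we have $|G|\le kl_2CE\le\frac12NE$.
\end{proof}

\begin{lemma}\label{strict}
Every strong solution satisfies $L'\le-E$.
\end{lemma}

\begin{proof}
By Theorem~\ref{wp}, $w_t$ and $w_x$ are $C^1$ in time with values in $L^2$, and at each time they are $H^1$ on each string. On each string,
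\[
(\rho w_tw_x)_t=\alpha w_{xx}w_x+\rho w_tw_{tx}=e_x.
\]
Integrating by parts, and then using $k\ge1$ and \eqref{energy}, we get
\begin{align}
G'&=-\int_0^{l_1}e\,dx-k\int_{l_1}^{l_2}e\,dx\notag\\
&\qquad+l_1e(l_1^-)-kl_1e(l_1^+)+kl_2e(l_2)\notag\\
&\le-E+Q+kl_2e(l_2),\label{Gprime}
\end{align}
where $Q$ collects the terms at the mass:
\[
Q:=\frac{\eta^2}{2\mu}+l_1e(l_1^-)-kl_1e(l_1^+).
\]
Put $s:=\alpha_2w_x(l_1^+)$, so that $\alpha_1w_x(l_1^-)=s+J$. The inequalities $(a+b)^2\le2a^2+2b^2$ and $m\le\mu$ give
\[
\frac{\eta^2}{2\mu}\le mz_t^2+\frac{b_0^2}{\mu}J^2,\qquad
e(l_1^-)\le\frac{\rho_1}{2}z_t^2+\frac{s^2+J^2}{\alpha_1},
\]
while $e(l_1^+)=\frac12(\rho_2z_t^2+s^2/\alpha_2)$. Therefore
\begin{align*}
Q\le{}&\frac{2m+\rho_1l_1-k\rho_2l_1}{2}\,z_t^2
+l_1\Big(\frac1{\alpha_1}-\frac{k}{2\alpha_2}\Big)s^2\\
&+\Big(b_0+\frac{\mu l_1}{\alpha_1b_0}\Big)\frac{b_0}{\mu}J^2.
\end{align*}
The first two terms are nonpositive by \eqref{k}, so $Q\le Nb_0J^2/\mu$ by \eqref{N}. At the damped end, the boundary condition and \eqref{N} give
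\[
kl_2e(l_2)=\frac{kl_2}{2}\Big(\rho_2+\frac{d_1^2}{\alpha_2}\Big)w_t(l_2)^2\le Nd_1w_t(l_2)^2.
\]
By \eqref{D} and \eqref{Gprime}, $G'\le-E+ND$. Since $E'=-D$, this is the claim.
\end{proof}

\begin{theorem}\label{main}
Let $0<l_1<l_2$, let $\rho_1,\rho_2,\alpha_1,\alpha_2,m,b_0,d_1>0$, and let $b_1\ge0$. For every $U_0\in\cH$, the energy \eqref{energy} of the solution $e^{t\cA}U_0$ of \eqref{sys}--\eqref{eta} satisfies
\begin{equation}\label{decay}
E(t)\le3\exp\Big(-\frac{2t}{3N}\Big)E(0),\qquad t\ge0,
\end{equation}
with $N$ given by \eqref{N}.
\end{theorem}

\begin{proof}
For a strong solution, Lemmas~\ref{equiv} and~\ref{strict} give $L'\le-E\le-\frac{2}{3N}L$. Hence
\[
\tfrac12NE(t)\le L(t)\le e^{-2t/(3N)}L(0)\le\tfrac32Ne^{-2t/(3N)}E(0).
\]
Both sides of \eqref{decay} are continuous in $U_0\in\cH$, and $\dom$ is dense. Thus \eqref{decay} holds for all $U_0\in\cH$.
\end{proof}

\begin{remark}
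The cases $b_1>0$ and $b_1=0$ of Theorem~\ref{main} contain Theorems~7 and~8 of \cite{BO}, respectively. The conditions on $\delta,\epsilon_1,\epsilon_2$ stated there concern only auxiliary parameters, which do not occur here. Moreover, $N$ is nondecreasing in $m$ and $b_1$. With the other parameters fixed, the rate in \eqref{decay} is therefore uniform over bounded sets of $m>0$ and $b_1\ge0$.
\end{remark}

\section{A Numerical Illustration}\label{numerics}

The simulations in \cite{BO} use $\rho_1=\sqrt7$, $\rho_2=\pi$, $\alpha_1=\sqrt3$, $\alpha_2=1$, $m=0.6$, $l_1=1$ and $l_2=2$. Take $b_0=d_1=1$ and $0\le b_1\le1$. Then $C=\sqrt\pi$ and $k=(\sqrt7+1.2)/\pi\approx1.224$. The first entry of \eqref{N} is about $8.679$, the second is below $1.93$, and the third is about $5.07$. Theorem~\ref{main} gives
\[
E(t)\le3e^{-0.0768\,t}E(0)\qquad\text{for all }b_1\in[0,1].
\]
For comparison, the time-weighted functional of \cite{BO} is shown to be nonincreasing only after $T=70.22$, for $b_1=1$. At that time the bound above already yields $E(T)\le0.014\,E(0)$. We do not claim that this rate is sharp.

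\section{Conclusions \& Future Work}

For $b_0,d_1>0$ and $b_1\ge0$, exponential stability of the two-string system follows from one multiplier identity and one quadratic inequality at the mass. The proof never uses the dissipation term containing $b_1$, and so it does not detect any gain in speed that this feedback may bring. Finding the optimal rate as a function of the gains is a natural next question. Another is whether a discrete version of $G$ gives mesh-independent decay for the finite difference scheme used in \cite{BO}.

\begin{thebibliography}{99}

\bibitem{BO} Z.~Brown and A.~\"O.~\"Ozer, ``Two strings with a dynamic interior mass: A feedback control design with guaranteed exponential decay,'' arXiv:2507.09558, 2025.

\bibitem{MRC} \"O.~Morg\"ul, B.~P.~Rao, and F.~Conrad, ``On the stabilization of a cable with a tip mass,'' \emph{IEEE Trans. Automat. Control}, vol.~39, no.~10, pp.~2140--2145, 1994.

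\bibitem{HZ} S.~Hansen and E.~Zuazua, ``Exact controllability and stabilization of a vibrating string with an interior point mass,'' \emph{SIAM J. Control Optim.}, vol.~33, pp.~1357--1391, 1995.

\bibitem{LT} W.~Littman and S.~W.~Taylor, ``Boundary feedback stabilization of a vibrating string with an interior point mass,'' in \emph{Nonlinear Problems in Mathematical Physics and Related Topics I}. Springer, 2002.

\bibitem{ASV} K.~Ammari, F.~Shel, and M.~Vanninathan, ``Feedback stabilization of a simplified model of fluid-structure interaction on a tree,'' arXiv:1512.09261.

\bibitem{AM} K.~Ammari and D.~Mercier, ``Boundary feedback stabilization of a chain of serially connected strings,'' arXiv:1406.1144.

\bibitem{Augner} B.~Augner, ``Well-posedness and stability for interconnection structures of port-Hamiltonian type,'' arXiv:1810.00700.

\bibitem{Issa} I.~Issa (joint work with M.~Akil, A.~\"O.~\"Ozer, and C.~Pignotti), ``Dynamic stabilization of connected-strings system with dynamical interior mass: Unveiling the role of higher-order nodal damping,'' talk slides, Calais, September 2025.

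\bibitem{KZ} V.~Komornik and E.~Zuazua, ``A direct method for the boundary stabilization of the wave equation,'' \emph{J. Math. Pures Appl.}, vol.~69, pp.~33--54, 1990.

\bibitem{Komornik} V.~Komornik, \emph{Exact Controllability and Stabilization: The Multiplier Method}. Wiley--Masson, 1994.

\bibitem{CNR} Y.~Chitour, H.-M.~Nguyen, and C.~Roman, ``Lyapunov functions for linear damped wave equations in one-dimensional space with dynamic boundary conditions,'' \emph{Automatica}, vol.~167, art.~111754, 2024.

\bibitem{Coron} J.-M.~Coron, ``Strict Lyapunov function for the one-dimensional linear wave equation with a locally distributed damping,'' arXiv:2607.13811, 2026.

\bibitem{CZ} S.~Cox and E.~Zuazua, ``The rate at which energy decays in a string damped at one end,'' \emph{Indiana Univ. Math. J.}, vol.~44, pp.~545--573, 1995.

\bibitem{Schmid} J.~Schmid, ``Stabilization of port-Hamiltonian systems with discontinuous energy densities,'' arXiv:1809.00857.

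\bibitem{Pazy} A.~Pazy, \emph{Semigroups of Linear Operators and Applications to Partial Differential Equations}. Springer, 1983.

\end{thebibliography}

\end{document}
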